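# Conditional Gaussian equivalence and exact learning curves for arbitrarily trained networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this manuscript we determine how a readout layer generalizes on features that were trained in an arbitrary way on independent data. After one large gradient step the weights of a two-layer network split into a spike and a bulk, and Cui et al. [1] modelled the features as Gaussian conditionally on the spike. We prove that this picture does not depend on the training procedure. Take any network with bounded features, of any depth and width, whose weights stay at the maximal-update scale. Ridge regression on $n$ samples then has asymptotically the same test error as in a model that is Gaussian conditionally on slightly more than $\log n$ leading singular directions of the first layer. We compute this error from self-consistent equations whose order parameters are functions of the input. The same equations govern logistic and other smooth convex losses, as long as the predictions have bounded second moments. The equations require no structure beyond a Lipschitz constant $o(\sqrt{\log n})$, and this threshold is sharp.

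## 1 Introduction

Much of the exact theory of neural networks rests on Gaussian equivalence, the principle that a readout layer learns as if the features below it were Gaussian. It is well understood for random weights [7, 8, 9] and has been observed for some trained networks [10]. Feature learning removes the mechanism behind it. One large gradient step creates a singular value of order $\sqrt p$ in a layer of width $p$ [2], and the features are far from Gaussian along that direction.

Building on [2, 3], Cui et al. [1] identified a replacement that is valid after one step. Conditionally on the projection $\kappa$ of the input on the spike, the features behave as Gaussians, and the order parameters of the replica solution become functions of $\kappa$. Their analysis, and the rigorous treatment in [4], rely on an explicit description of the weights. They asked how to reach general readout initializations, several steps, and finally fully trained networks, for which no such description is available.

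We show that the learning curve of the readout can be characterized without one. Our **main contributions** are the following.

- **Conditional Gaussian equivalence for every network.** We prove it for ridge regression with deterministic, otherwise arbitrary weights at the maximal-update scale, at any depth and for arbitrary labels (Result 3.2).
- **Exact asymptotics.** We characterize the ridge test error for every bounded Lipschitz feature map (Result 3.3). For a class of convex losses we characterize the law of the prediction, conditionally on the test point (Result 3.4). We assume neither a central limit theorem for the features nor concentration of their quadratic forms.
- **A sharp range of validity.** The equations hold when the Lipschitz constant is $o(\sqrt{\log n})$, and can fail when it is a large multiple of $\sqrt{\log n}$ (Result 4.1).

All Results are theorems, and are proved in the appendices.

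## 2 Setting, Motivation and Related Work

**Setting.** A sample is a pair $z=(x,y)$, where $x\sim\mathcal N(0,I_d)$ and the label $y$ has an arbitrary conditional law. Given a feature map $\varphi:\mathbb R^d\to\mathbb R^p$ and $n$ independent samples, the readout is

$$\hat\theta=\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \sum_{\mu=1}^n \ell\big(y_\mu,\theta\cdot\varphi(x_\mu)\big)+\frac\lambda2\|\theta\|^2 ,\tag{1}$$

with $\lambda>0$ fixed. As in [1], these samples are independent of those used to learn $\varphi$, so we treat $\varphi$ as deterministic. For the square loss $\ell(y,u)=\frac12(y-u)^2$ we study

$$\epsilon_g=\mathbb E\big(y-\hat\theta\cdot\varphi(x)\big)^2,$$

averaged over the training set and a test sample. Limits are taken as $n\to\infty$. The dimensions $d,p$, the map $\varphi$ and the law of the labels may depend on $n$ in any way.

**Assumption 2.1.** $\|\varphi(x)\|\le1$ for all $x$, and $\varphi$ is $L$-Lipschitz with $L^2=o(\log n)$.

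**Definition 2.2.** A *network at the maximal-update scale* is a map $\varphi(x)=\Psi(Wx)/\sqrt p$, where

$$\|W\|_F^2\le B^2p,\qquad \Psi\text{ is }B\text{-Lipschitz},\qquad\|\Psi\|\le\sqrt p,$$

for a constant $B$.

Such a network satisfies Assumption 2.1 with $L\le B^2$. The model of [1] is the case where $\Psi$ applies a bounded Lipschitz activation entrywise. The map $\Psi$ may also contain biases and a fixed number of further layers of bounded operator norm, which is the scaling of [24]. Unbounded activations such as ReLU are allowed if the last layer is normalized by $v\mapsto v/\sqrt{1+\|v\|^2/p}$.

**Motivation.** In this normalization, centred random features have Lipschitz constant $O(p^{-1/2})$. Quadratic forms $\varphi^\top A\varphi$ with $\|A\|=O(1)$ then concentrate, which is why scalar order parameters suffice. Learned features have $L$ of order one, and their quadratic forms fluctuate at order one. After one step these fluctuations are functions of a single variable $\kappa$. After long training there can be any number of spikes, at all scales between $1$ and $\sqrt p$, on top of a bulk with unknown correlations. We therefore look for an argument that uses only the size of the weights.

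**Further related works.**

*Feature learning.* Conditional Gaussian equivalence for spiked weights originates in [3]. The work [4] proves exact ridge asymptotics after one step, for a finitely supported readout initialization and a first batch of size at least $d^{1+\epsilon}$. Smaller steps are treated in [5], and a second step in [6]. A different conditional equivalence, for random features with $n\asymp d^2$, is proved in [12].

*General feature maps.* Universality theorems for convex losses rely on projections of the features being asymptotically normal [8, 9], possibly given a cluster label [11]. Deterministic equivalents for ridge regression assume concentration of the features or of their quadratic forms [13, 14, 15]. For concentrated designs, [16] obtains a description of the prediction as a non-Gaussian mean plus Gaussian noise of constant variance, through a heuristic extension of the Gaussian min-max theorem and an assumption of Gaussianity on the minimizer. See also [17].

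*Input-dependent order parameters.* The form of our equations is not new. Malzahn and Opper [18] derived equations of this kind for general data by a variational replica calculation. Versions for elliptical data appear in [19, 20], and the version for one spike appears in [1]. Our contribution is to prove them, and to show that every network in Definition 2.2 obeys them.

Among our tools, the leave-one-out expansion follows [19], the condition on the loss is inspired by [21], and the contraction argument for the fixed point is of the kind used in [13]. Convexity has been used to control scalar replica equations in, for example, [22].

## 3 Main Technical Results

### 3.1 Lipschitz features do not localize

Write $\Sigma=\mathbb E\,\varphi\varphi^\top$ and $\Lambda_s=\lambda I+sn\Sigma$. A mean-field description fails if some direction in feature space is determined by a handful of samples. The first result rules this out, however many spikes are present.

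**Result 3.1 (Delocalization).** *Let $\varphi$ be bounded and $L$-Lipschitz, let $s>0$, and put $\psi=\Lambda_s^{-1/2}\varphi$. For $n\ge2$,*

$$\sup_{\|v\|\le1}\ n\,\mathbb E\,(v\cdot\psi)^4\ \le\ \max\Big\{\frac1{s^2\sqrt n},\ \frac{16L^2}{\lambda s\log n}\Big\}.$$

### 3.2 Conditional Gaussian equivalence

Let $E\subset\mathbb R^d$ be a subspace and $\kappa$ the orthogonal projection of $x$ on $E$. The *conditional Gaussian model* first draws $\kappa$. It then draws $(\varphi^g,y^g)$ from the Gaussian law with the same mean and covariance as $(\varphi(x),y)$ given $\kappa$. Let $\epsilon_g^{\rm cG}$ be the ridge test error when both training and test samples follow this model.

**Result 3.2 (Conditional Gaussian equivalence).** *Suppose that Assumption 2.1 holds, that $\mathbb Ey^4\le1$, and that $\varphi$ is $\tau$-Lipschitz along $E^\perp$ with $\tau^2\log n\to0$. Then*

$$\epsilon_g-\epsilon_g^{\rm cG}\to0 .$$

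*In particular, this holds for every network at the maximal-update scale if $E$ is spanned by the $k$ leading right singular vectors of $W$ and $k/\log n\to\infty$.*

The second statement follows from the first. The $(k+1)$-th singular value of $W$ is at most $\|W\|_F/\sqrt{k+1}$, so $\tau\le B^2/\sqrt{k+1}$.

### 3.3 Tight asymptotic characterization of the test error

Primes on $\ell$ denote derivatives in its second argument. For $V\ge0$, let $\rho(y,h,V)$ be the unique solution of $\rho=\ell'(y,h-V\rho)$.

The unknowns are a vector $m\in\mathbb R^p$, a matrix $G\succeq0$ and a function $q\ge0$. With $Z\sim\mathcal N(0,1)$ independent of $z$, set

$$V(x)=\varphi(x)^\top G\varphi(x),\qquad h=m\cdot\varphi(x)+\sqrt{q(x)}\,Z,\qquad\rho=\rho(y,h,V(x)).$$

For a penalty matrix $\Lambda$, the self-consistent equations are

$$\begin{cases}G=\big(\Lambda+n\,\mathbb E[\partial_h\rho\ \varphi\varphi^\top]\big)^{-1},\\[2pt] \Lambda m=-n\,\mathbb E[\rho\,\varphi],\\[2pt] q(x)=n\,\varphi(x)^\top G\,\mathbb E[\rho^2\varphi\varphi^\top]\,G\varphi(x).\end{cases}\tag2$$

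For the square loss and $\Lambda=\lambda I$, put $\omega=1/(1+V)$ and $e=y-m\cdot\varphi$. The equations become

$$\begin{cases}G=\big(\lambda I+n\,\mathbb E[\omega\,\varphi\varphi^\top]\big)^{-1},\\[2pt] m=nG\,\mathbb E[\omega\,y\,\varphi],\\[2pt] q(x)=n\,\varphi(x)^\top G\,\mathbb E[\omega^2(e^2+q)\varphi\varphi^\top]\,G\varphi(x).\end{cases}\tag3$$

**Result 3.3 (Test error asymptotics).** *Suppose that Assumption 2.1 holds and $\mathbb Ey^2\le1$. Then (3) has a unique solution, and*

$$\epsilon_g-\epsilon_\star\to0,\qquad\text{where}\quad\epsilon_\star=\mathbb E\big[(y-m\cdot\varphi(x))^2+q(x)\big].$$

For other losses we assume that $\ell(y,\cdot)$ is nonnegative and $C^4$, and that for a constant $K$,

$$\ell(y,0)\le K,\quad|\ell'|\le K,\quad\ell''\le K,\quad\ell''(y,0)\ge1/K,\quad|\ell'''|+|\ell''''|\le K\ell''.\tag4$$

This covers the logistic loss, and the log-cosh and pseudo-Huber losses with bounded labels.

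We also allow the penalty in (1) to be $\frac12\theta^\top\Lambda_s\theta$. The case $s=0$ is (1) itself, and $s>0$ adds a penalty on the size of the predictions on unlabelled data.

**Result 3.4 (Convex losses).** *Suppose that Assumption 2.1 and (4) hold, and fix $s\ge0$. Equations (2) with $\Lambda=\Lambda_s$ have a solution, and all solutions share the same $m$ and $q$. If $s=0$, assume further that*

$$\sup_n\mathbb E(\hat\theta\cdot\varphi(x))^2<\infty\qquad\text{and}\qquad\sup_n\mathbb Eh^2<\infty.\tag5$$

*Then, uniformly over measurable $g$ such that each $g(z,\cdot)$ is $1$-Lipschitz and vanishes at $0$,*

$$\mathbb E\,g\big(z,\hat\theta\cdot\varphi(x)\big)-\mathbb E\,g(z,h)\to0,\qquad \mathbb E\,g\big(z_1,\hat\theta\cdot\varphi(x_1)\big)-\mathbb E\,g(z,h-V\rho)\to0 .$$

The first limit concerns a test sample and the second a training sample. Since $g$ may depend on $z$, the first says that at a typical test point the prediction is Gaussian over the draw of the training set, with mean $m\cdot\varphi(x)$ and variance $q(x)$. The mean $m\cdot\varphi(x)$ need not be Gaussian as a function of $x$.

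## 4 Discussion of Main Results

### 4.1 Which trained networks are covered?

The Results hold along every admissible sequence, and hence uniformly over networks with a given $B$. They can therefore be applied conditionally on the outcome of any training procedure.

Consider the protocol of [1], with initial readout $u/\sqrt p$, step size $\eta\asymp p$ and a batch $X$ of size $n_0\asymp d$. If $r$ is the vector of residuals, a step moves neuron $i$ by at most

$$\frac\eta p\,|u_i|\,\|\sigma'\|_\infty\frac{\|X\|\,\|r\|}{n_0}.$$

For a bounded Lipschitz activation and $\|u\|^2=O(p)$, this is $O(|u_i|)$ with high probability. Definition 2.2 thus holds for the true network, after any fixed number of steps, with fresh or reused batches, and with no finite-support condition on $u$.

It also holds for two-layer networks trained for an unlimited time with weight decay. Suppose the objective is a nonnegative loss plus $c\|W\|_F^2/p$, and training does not increase it from an initial value of order one. Then $\|W\|_F^2=O(p/c)$.

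### 4.2 What does feature learning change?

By (3), the mean predictor minimizes

$$n\,\mathbb E[\omega(x)(y-m\cdot\varphi(x))^2]+\lambda\|m\|^2 .$$

If $V$ is constant, the weight $\omega$ only rescales $\lambda$, and one recovers the scalar equations of [14, 15]. With spikes, $\omega$ varies at order one. The readout then fits a *reweighted* data distribution, which discounts inputs of high leverage $V(x)$. For ridge regression, this is the reason that conditioning is needed.

Result 3.2 shows how much conditioning is enough:

- None is needed when $\|W\|^2=o(p/\log n)$.
- One direction is enough for a rank-one spike over any bulk of bounded norm.
- Any $k\gg\log n$ is enough in general.

Formally inserting the equivalent features of [1] in (3) gives $V=\mu_1(\kappa)^2V_1+\mu_2(\kappa)^2V_2$, which is the form found there by the replica method.

### 4.3 How large can the weights be?

**Result 4.1 (Sharpness).** *There are feature maps with $\|\varphi\|\le1$ and Lipschitz constant $O(\sqrt{\log n})$ such that, for $y\equiv1$ and $\lambda=1/2$,*

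$$\liminf_n\epsilon_g\ge e^{-1}>0.35\ge\limsup_n\epsilon_\star .$$

At this scale the features can act as a lookup table with $n$ cells, and the Poisson fluctuations of the cell counts survive in the limit.

## Conclusion

We proved that conditional Gaussian equivalence, and the self-consistent equations that accompany it, follow from the size of the weights alone. The ridge learning curve of a readout on any trained network in Definition 2.2 is thereby reduced to population quantities.

The results take the trained features as input and do not predict which features training finds. They require a fresh sample for the readout and a fixed $\lambda>0$. We do not know whether condition (5) can be removed for non-quadratic losses.

## References

[1] H. Cui, L. Pesce, Y. Dandi, F. Krzakala, Y. M. Lu, L. Zdeborová, B. Loureiro. Asymptotics of feature learning in two-layer networks after one gradient-step. arXiv:2402.04980.

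[2] J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. arXiv:2205.01445.

[3] Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270.

[4] Y. Dandi, L. Pesce, H. Cui, F. Krzakala, Y. M. Lu, B. Loureiro. A random matrix theory perspective on the spectrum of learned features and asymptotic generalization capabilities. arXiv:2410.18938.

[5] B. Moniri, D. Lee, H. Hassani, E. Dobriban. A theory of non-linear feature learning with one gradient step in two-layer neural networks. ICML, 2024.

[6] B. Moniri, H. Hassani. Feature learning in linear-width two-layer networks: two vs. one step of gradient descent. arXiv:2605.17767.

[7] S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, L. Zdeborová. The Gaussian equivalence of generative models for learning with shallow neural networks. MSML, 2021.

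[8] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. IEEE Trans. Inf. Theory, 2023.

[9] A. Montanari, B. Saeed. Universality of empirical risk minimization. arXiv:2202.08832.

[10] B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. Mézard, L. Zdeborová. Learning curves of generic features maps for realistic datasets with a teacher-student model. arXiv:2102.08127.

[11] Y. Dandi, L. Stephan, F. Krzakala, B. Loureiro, L. Zdeborová. Universality laws for Gaussian mixtures in generalized linear models. NeurIPS, 2023.

[12] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.

[13] C. Louart, R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.

[14] C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.

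[15] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[16] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[17] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[18] D. Malzahn, M. Opper. A statistical physics approach for the analysis of machine learning algorithms on real data. J. Stat. Mech., 2005.

[19] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Relat. Fields, 2018.

[20] U. Adomaityte, L. Defilippis, B. Loureiro, G. Sicuro. High-dimensional robust regression under heavy-tailed data: asymptotics and universality. J. Stat. Mech., 2024.

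[21] F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat., 2010.

[22] P. C. Bellec, T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

[23] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[24] G. Yang, J. B. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.

[25] M. R. Leadbetter, G. Lindgren, H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

## A Derivation of Result 3.1

We use three standard facts about a $t$-Lipschitz function $g$ of a standard Gaussian vector [23]:

$$\mathrm{Ent}(g^2)\le2\,\mathbb E\|\nabla g\|^2,\qquad\mathrm{Var}\,g\le t^2,\qquad\mathbb P(|g-\mathbb Eg|>u)\le2e^{-u^2/2t^2}.$$

Here $\mathrm{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$.

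### A.1 The fourth moment bound

Let $f=v\cdot\psi$ with $\|v\|\le1$, and put $M=n\mathbb Ef^4$. The function $f$ is bounded and $L/\sqrt\lambda$-Lipschitz, and $\mathbb Ef^2\le1/(sn)$. We may assume $M>0$.

The logarithmic Sobolev inequality for $g=f^2$ gives

$$\mathrm{Ent}(f^4)\le8\,\mathbb E[f^2\|\nabla f\|^2]\le\frac{8L^2}{\lambda sn}.$$

Under the probability measure with density proportional to $f^4$, Jensen's inequality shows that the mean of $\log f^2$ is at least $\log(\mathbb Ef^4/\mathbb Ef^2)$. Hence

$$\mathrm{Ent}(f^4)\ge\mathbb Ef^4\,\log\frac{\mathbb Ef^4}{(\mathbb Ef^2)^2}\ge\frac Mn\log(Mns^2).$$

If $M>1/(s^2\sqrt n)$, the last logarithm is at least $\frac12\log n$, and so $M\le16L^2/(\lambda s\log n)$. ∎

### A.2 Conventions for the remaining proofs

Constants $c,C>0$ may depend on $\lambda$, $K$ and $s$, unless stated otherwise. For fixed $s>0$, Result 3.1 and Assumption 2.1 give, for all $v$,

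$$\|\psi\|\le C,\qquad n\mathbb E(v\cdot\psi)^2\le C\|v\|^2,\qquad n\mathbb E(v\cdot\psi)^4\le\delta\|v\|^4,\qquad\delta=\delta_n\to0.\tag W$$

For any function $f$ of the sample and any matrix $N$, it follows that

$$\|n\mathbb E[f\psi]\|^2\le Cn\mathbb Ef^2,\qquad\|n\mathbb E[f\psi\psi^\top]\|_F^2\le Cn\mathbb Ef^2,\qquad\mathbb E\|N\psi\|^2\le\frac Cn\|N\|_F^2.\tag6$$

For the middle bound, write the left side as $n^2\mathbb E[f(z)f(z')(\psi\cdot\psi')^2]$, with $z'$ an independent copy of $z$, and use $2f(z)f(z')\le f(z)^2+f(z')^2$.

In leave-one-out arguments, a statistic $T$ is computed from the first $n-1$ samples and $T^+$ from all $n$. The test sample $z$, with feature $\psi$, is independent of both. We write $\mathbb E_z$ and $\mathbb E_n$ for averages over $z$ alone and over $z_n$ alone.

For symmetric statistics with values in a Euclidean space, the Efron–Stein inequality gives $\mathbb E\|T^+-\mathbb ET^+\|^2\le n\mathbb E\|T^+-T\|^2$. Therefore

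$$\mathbb E\|T-\mathbb ET\|^2\le2(n+1)\,\mathbb E\|T^+-T\|^2.\tag7$$

## B Derivation of Result 3.3

This appendix uses only $\|\varphi\|\le2$, $\mathbb Ey^2\le1$, and (W) for each fixed $s\in(0,1]$.

### B.1 The fixed point and the plan

For a function $\omega$ bounded above and below by positive constants, define

$$\mathcal W_s(\omega)=s+\frac1{1+\varphi^\top(\lambda I+n\mathbb E[\omega\varphi\varphi^\top])^{-1}\varphi}.$$

If $\omega$ changes by a factor at most $e^t$, so does the quadratic form in the denominator. That form is at most $4/\lambda$, and the slope of $u\mapsto\log(1+e^u)$ is $e^u/(1+e^u)$. So $\mathcal W_s$ is a contraction for the metric $\sup|\log(\omega/\omega')|$, with constant $\gamma=4/(\lambda+4)$.

Let $\omega_s$ be its unique fixed point. For $s=0$ it determines $G$ and $m$ in (3). Any function that $\mathcal W_s$ moves by at most $\eta$ is within $\eta/(1-\gamma)$ of $\omega_s$.

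Define

$$F(s)=\frac1n\mathbb E\min_\theta\Big\{\sum_{\mu\le n}(y_\mu-\theta\cdot\varphi_\mu)^2+\lambda\|\theta\|^2+sn\,\mathbb E_z(y-\theta\cdot\varphi)^2\Big\},$$

$$F_\star(s)=\min_\theta\Big\{\mathbb E[\omega_s(y-\theta\cdot\varphi)^2]+\frac\lambda n\|\theta\|^2\Big\}.$$

We prove three statements:

$$F(s)=F(0)+s\epsilon_g+O(s^2),\tag8$$

$$F_\star(s)=F_\star(0)+s\epsilon_\star+O(s^2),\tag9$$

$$F(s)-F_\star(s)\to0\quad\text{for each fixed }s\in(0,1].\tag{10}$$

The constants in (8) and (9) depend only on $\lambda$. Comparing $F(2s)-F(s)$ with $F_\star(2s)-F_\star(s)$ then gives $\limsup|\epsilon_g-\epsilon_\star|=O(s)$. Letting $s\to0$ proves the Result.

### B.2 Proof of (8)

Put $R=(\lambda I+\sum_{\mu\le n}\varphi_\mu\varphi_\mu^\top)^{-1}$ and $b=n\mathbb E_z[\varphi(y-\hat\theta\cdot\varphi)]$. At $\theta=\hat\theta+v$, the objective in $F(s)$ equals the minimum for $s=0$ plus

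$$sn\,\mathbb E_z(y-\hat\theta\cdot\varphi)^2+v^\top R^{-1}v-2s\,b\cdot v+sn\,v^\top\Sigma v .$$

Taking $v=0$ for the upper bound, and dropping the last term for the lower bound, gives

$$0\le F(0)+s\epsilon_g-F(s)\le s^2J,\qquad J=\tfrac1n\mathbb E[b^\top Rb].$$

It remains to bound $J$. Take two new samples, relabelled $1$ and $2$. Let $e_i=y_i-\hat\theta\cdot\varphi_i$ and $H_{ij}=\varphi_i^\top R\varphi_j$ for $i,j\in S=\{1,2\}$. Then $J=n\mathbb E[e_1e_2H_{12}]$.

Now let $\Phi$ and $Y$ be the feature matrix and label vector of all $n+2$ samples. Put $N=(I+\Phi\Phi^\top/\lambda)^{-1}$ and $r=NY$. The Schur complement formula gives

$$N_{SS}^{-1}=I+H,\qquad e_S=N_{SS}^{-1}r_S .$$

The eigenvalues of $N_{SS}$ lie in $[\lambda/(\lambda+8),1]$. Expanding its inverse in the off-diagonal entry,

$$e_1e_2H_{12}=-N_{12}\,\frac{r_1}{N_{11}^2}\,\frac{r_2}{N_{22}^2}+O\big(N_{12}^2(r_1^2+r_2^2)\big).$$

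Sum the right side over all ordered pairs of distinct samples. Since $0\preceq N\preceq I$, the off-diagonal part of $N$ has norm at most $1$, and $\sum_\nu N_{\mu\nu}^2\le1$. The sum is therefore $O(\|r\|^2)=O(\|Y\|^2)$. By exchangeability, $\mathbb E[e_1e_2H_{12}]=O(1/n)$, so $J=O(1)$.

### B.3 Proof of (9)

Let $\omega=\omega_0$, and let $G,V,m,e$ be as in (3). Define the symmetric operator

$$\mathcal Kf(z)=n\,\mathbb E_{z'}[(\varphi^\top G\varphi')^2f(z')].$$

We have $\mathcal K\omega=\varphi^\top G(G^{-1}-\lambda I)G\varphi\le V$ and $\omega V\le\gamma$. So $f\mapsto\omega^2\mathcal Kf$ has norm at most $\gamma$ for the norm $\sup|f/\omega|$. This has two consequences.

First, the equation $q=\mathcal K(\omega^2(e^2+q))$ has a unique bounded solution, which is nonnegative. This completes the proof that (3) has a unique solution.

Second, the equation $\dot\omega=1+\omega^2\mathcal K\dot\omega$ has a solution with $1\le\dot\omega\le C$. Multiplying it by $e^2+q$ and using the symmetry of $\mathcal K$ gives

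$$\mathbb E[\dot\omega(e^2+q)]=\epsilon_\star+\mathbb E[\dot\omega q],\qquad\text{that is,}\qquad\mathbb E[\dot\omega e^2]=\epsilon_\star .$$

Since $0\preceq n\mathbb E[\dot\omega\varphi\varphi^\top]\preceq CG^{-1}$, expanding the matrix inverse gives, uniformly,

$$\mathcal W_s(\omega+s\dot\omega)=s+\frac1{1+V-s\mathcal K\dot\omega+O(s^2)}=\omega+s\dot\omega+O(s^2).$$

By contraction, $\omega_s=\omega+s\dot\omega+O(s^2)$. So, up to $O(s^2)$,

$$F_\star(s)=F_\star(0)+\min_v\Big\{\tfrac1nv^\top G^{-1}v+s\,\mathbb E[\dot\omega(e-v\cdot\varphi)^2]\Big\}.$$

We have $\mathbb E[\omega e^2]\le F_\star(0)\le1$, and hence $|\mathbb E[\dot\omega e\,v\cdot\varphi]|\le C(v^\top G^{-1}v/n)^{1/2}$. The minimum is therefore $s\epsilon_\star+O(s^2)$.

### B.4 Proof of (10)

Fix $s>0$ and change variables so that the features are $\psi=\Lambda_s^{-1/2}\varphi$. The objective becomes

$$\sum_\mu(y_\mu-\theta\cdot\psi_\mu)^2+\|\theta\|^2-2\beta\cdot\theta+sn\mathbb Ey^2,\qquad\beta=sn\mathbb E[y\psi],\quad\|\beta\|^2\le sn .$$

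Let $\theta$ and $\theta^+$ be its minimizers on $n-1$ and $n$ samples. Put

$$R=\Big(I+\sum_{\mu<n}\psi_\mu\psi_\mu^\top\Big)^{-1},\qquad\hat V(z)=\psi^\top R\psi,\qquad\bar V(z)=\mathbb E[\hat V(z)\mid z].$$

**The leverage.** By the Sherman–Morrison formula, $|\hat V^+(z)-\hat V(z)|\le(\psi^\top R\psi_n)^2$. Then (7) and (W) give

$$\sup_z\mathrm{Var}(\hat V(z)\mid z)\le C\delta .$$

Let $A=n\mathbb E[\psi\psi^\top/(1+\bar V)]$ and $\bar G=(I+A)^{-1}$. We use the identities

$$\bar G-R^+=R^+\Big(\sum_{\mu\le n}\psi_\mu\psi_\mu^\top-A\Big)\bar G,\qquad R^+\psi_n=\frac{R\psi_n}{1+\hat V(z_n)}.$$

For fixed $z$, exchangeability then gives

$$\psi^\top(\bar G-\mathbb ER^+)\psi=n\mathbb E\Big[(\psi^\top R\psi_n)(\psi_n^\top\bar G\psi)\Big(\tfrac1{1+\hat V(z_n)}-\tfrac1{1+\bar V(z_n)}\Big)\Big]+\mathbb E[\psi^\top(R-R^+)A\bar G\psi].$$

By Cauchy–Schwarz and the variance bound, the first term is $O(\sqrt\delta)$. By Sherman–Morrison and (W), the second term and $\psi^\top\mathbb E(R^+-R)\psi$ are both $O(1/n)$.

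Thus $\mathcal W_s$ moves $s+1/(1+\bar V)$ by $o(1)$. Define $V$ by $\omega_s=s+1/(1+V)$. The contraction property yields

$$\sup_z\mathbb E[(\hat V(z)-V(z))^2\mid z]\to0.\tag{11}$$

**The mean.** The optimality condition and Sherman–Morrison give

$$\theta^+=\beta+\sum_{\mu\le n}\psi_\mu r_\mu,\qquad r_n=\frac{y_n-\theta\cdot\psi_n}{1+\hat V(z_n)},\qquad\theta^+-\theta=r_nR\psi_n,$$

where the $r_\mu$ are the residuals of $\theta^+$. Comparing the objective with its value at $0$ shows $\mathbb E\|\theta\|^2\le Cn$. Hence $\mathbb E(y-\theta\cdot\psi)^2\le C$ and $\mathbb E\|\theta^+-\theta\|\le C$.

Put $\bar\theta=\mathbb E\theta$ and

$$\xi(z)=\mathbb E\Big[(y-\theta\cdot\psi)\Big(\tfrac1{1+\hat V(z)}-\tfrac1{1+V(z)}\Big)\,\Big|\,z\Big].$$

Conditional Cauchy–Schwarz and (11) give $\mathbb E\xi^2\to0$.

The minimizer $m_s$ in $F_\star(s)$ satisfies $m_s=\beta+n\mathbb E[\psi(y-m_s\cdot\psi)/(1+V)]$. Subtracting this from the expected optimality condition,

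$$\Big(I+n\mathbb E\tfrac{\psi\psi^\top}{1+V}\Big)(\bar\theta-m_s)=n\mathbb E[\psi\xi]-\mathbb E(\theta^+-\theta).$$

By (6), $\|\bar\theta-m_s\|=o(\sqrt n)$. Finally, evaluating the two quadratic objectives at their minimizers,

$$F(s)=\mathbb E[y_nr_n]-\tfrac1n\beta\cdot\mathbb E\theta^++s\mathbb Ey^2,\qquad F_\star(s)=\mathbb E\tfrac{y(y-m_s\cdot\psi)}{1+V}-\tfrac1n\beta\cdot m_s+s\mathbb Ey^2 .$$

Since $\mathbb E[y_nr_n]=\mathbb E[y(y-\bar\theta\cdot\psi)/(1+V)]+\mathbb E[y\xi]$, the difference tends to zero. ∎

## C Derivation of Result 3.2

**Truncation.** The Gaussian Poincaré inequality gives $\mathrm{Cov}(\varphi\mid\kappa)\preceq\tau^2I$. So, given $\kappa$, both $\varphi$ and $\varphi^g$ are $\tau$-Lipschitz functions of a standard Gaussian vector. Since $\mathbb E[\|\varphi^g\|^2\mid\kappa]\le1$, the event $\|\varphi^g\|>2$ has probability at most $n^{-10}$ for large $n$.

Let $(\tilde\varphi,\tilde y)$ equal $(0,0)$ on this event and $(\varphi^g,y^g)$ otherwise. A tilde marks quantities of this truncated model.

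Any Gaussian vector $X$ satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Applying this given $\kappa$, and then Jensen's inequality, gives

$$\mathbb E\|\varphi^g\|^4\le3,\qquad\mathbb E(y^g)^4\le3,\qquad\mathbb E(v\cdot\varphi^g)^4\le3\,\mathbb E(v\cdot\varphi)^4.\tag{12}$$

Consequently, in either the original or the Gaussian model, an event $\mathcal B$ of probability $O(n^{-10})$ satisfies

$$\mathbb E[(ay-\theta\cdot\varphi)^2\mathbf 1_{\mathcal B}]\le Cn^{-5}(a^2+\|\theta\|^2)\quad\text{for all }a\in\mathbb R,\ \theta\in\mathbb R^p.\tag{13}$$

The Gaussian and truncated training sets coincide outside an event of probability $n^{-9}$. Also, $\lambda\|\hat\theta\|^2$ is always at most the sum of the squared labels. With (12), (13) and Cauchy–Schwarz, this gives $\epsilon_g^{\rm cG}-\tilde\epsilon_g\to0$.

By (13), $\tilde\Lambda_s\succeq\Lambda_s/2$ for large $n$. The last bound in (12) then shows that the truncated model satisfies (W). So (8) and (10) hold for both the original and the truncated model, and it suffices to prove

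$$\tilde F_\star(s)-F_\star(s)\to0\quad\text{for each fixed }s\in(0,1].$$

**Comparing the fixed points.** Let $G=(\lambda I+n\mathbb E[\omega_s\varphi\varphi^\top])^{-1}$ and $v(\kappa)=\mathbb E[\varphi^\top G\varphi\mid\kappa]$. The vector $\varphi^g$ gives the same $v(\kappa)$, because its conditional second moments are the same.

Given $\kappa$, both $\|G^{1/2}\varphi\|$ and $\|G^{1/2}\varphi^g\|$ are $\tau/\sqrt\lambda$-Lipschitz functions of a Gaussian vector. Outside events of probability $O(n^{-10})$, both are therefore within $C\tau\sqrt{\log n}=o(1)$ of $\sqrt{v(\kappa)}$. Define

$$\omega'=s+\frac1{1+\tilde\varphi^\top G\tilde\varphi},\qquad\omega''(\kappa)=s+\frac1{1+v(\kappa)} .$$

Outside those events and the truncation event, both $\omega_s$ and $\omega'$ equal $(1+o(1))\,\omega''(\kappa)$.

The quantity $\mathbb E[\omega''(\kappa)(ay-\theta\cdot\varphi)^2]$ depends only on conditional second moments, so it is the same in the original and Gaussian models. Using (13), we obtain uniformly in $(a,\theta)$

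$$n\mathbb E[\omega'(a\tilde y-\theta\cdot\tilde\varphi)^2]+\lambda\|\theta\|^2=(1+o(1))\big(n\mathbb E[\omega_s(ay-\theta\cdot\varphi)^2]+\lambda\|\theta\|^2\big)+o(a^2).$$

Taking $a=0$ shows that $\tilde{\mathcal W}_s(\omega')=(1+o(1))\omega'$ uniformly. By contraction, $\tilde\omega_s=(1+o(1))\omega'$. Taking $a=1$ and minimizing over $\theta$ gives $\tilde F_\star(s)=F_\star(s)+o(1)$. ∎

## D Derivation of Result 3.4

We first show that (2) is stable. For $s>0$, we then show that the true estimator solves it approximately. Finally we let $s\to0$.

Condition (4) implies

$$e^{-K|t|}\le\ell''(y,u+t)/\ell''(y,u)\le e^{K|t|}.\tag{14}$$

Implicit differentiation gives $\partial_h\rho=\ell''/(1+V\ell'')\in[0,K]$, with $\ell''$ evaluated at $h-V\rho$. For bounded $V$, the function $\rho$ and its first three derivatives in $h$ are bounded, and $\rho$ and $\partial_h\rho$ are Lipschitz in $(h,V)$.

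### D.1 Comparing two solutions

Fix $\Lambda\succeq\lambda I$ and a triple $(\bar h,q,V)$ of bounded functions of $x$, with $q,V\ge0$. Define

$$\rho=\rho(y,\bar h+\sqrt qZ,V),\qquad u=\bar h+\sqrt qZ-V\rho,\qquad a=\mathbb E_Z\,\partial_h\rho,$$

$$G=(\Lambda+n\mathbb E[a\varphi\varphi^\top])^{-1},\qquad m=-n\Lambda^{-1}\mathbb E[\rho\varphi],\qquad\chi=-\rho\,G\varphi,\qquad\Gamma=n\mathbb E\chi\chi^\top .$$

The *image* of the triple is $(\bar h^\sharp,q^\sharp,V^\sharp)=(m\cdot\varphi,\ \varphi^\top\Gamma\varphi,\ \varphi^\top G\varphi)$. Solutions of (2) are exactly the fixed points of this map. Viewed as a map of $(m,\Gamma,G)$, it is continuous and preserves the compact convex set

$$\|m\|\le nK/\lambda,\qquad0\preceq\Gamma\preceq nK^2I/\lambda^2,\qquad0\preceq G\preceq I/\lambda .$$

A solution therefore exists by Brouwer's theorem.

Write $h^\sharp=\bar h^\sharp+\sqrt{q^\sharp}Z$ and $u^\sharp=h^\sharp+\varphi\cdot\chi=h^\sharp-V^\sharp\rho$.

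**Lemma D.1.** *Take two triples, with penalties $\Lambda_1,\Lambda_2$. Their Gaussian variables $Z_1,Z_2$ can be coupled, given $z$, so that*

$$\mathrm{Cov}(h_1^\sharp,h_2^\sharp\mid z)=\varphi^\top B\varphi,\qquad B=n\mathbb E\chi_1\chi_2^\top .$$

*Under this coupling,*

$$\mathbb E[(\rho_1-\rho_2)(u_1^\sharp-u_2^\sharp)]+\tfrac1n(\Lambda_1m_1-\Lambda_2m_2)\cdot(m_1-m_2)+\mathbb E[(\Lambda_1\chi_1-\Lambda_2\chi_2)\cdot(\chi_1-\chi_2)]=\mathrm{err},\tag{15}$$

*where*

$$|\mathrm{err}|\le K\sum_{k=1,2}\mathbb E\Big[\big|\sqrt{q_k}-\sqrt{q_k^\sharp}\big|\,\big(\sqrt{q_1^\sharp}+\sqrt{q_2^\sharp}\big)\Big].$$

*Proof.* The matrices $B$ with $\begin{pmatrix}\Gamma_1&B\\B^\top&\Gamma_2\end{pmatrix}\succeq0$ form a compact convex set. Given such a $B$, let $Z_1,Z_2$ have conditional correlation

$$t(z)=\varphi^\top B\varphi\Big/\sqrt{q_1^\sharp q_2^\sharp}\in[-1,1],$$

with $t=0$ where the denominator vanishes. The resulting matrix $n\mathbb E\chi_1\chi_2^\top$ lies in the same set and depends continuously on $B$. Brouwer's theorem gives the coupling.

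Gaussian integration by parts gives $\mathbb E[\rho_1Z_1\mid z]=a_1\sqrt{q_1}$ and $\mathbb E[\rho_1Z_2\mid z]=ta_1\sqrt{q_1}$. Split $u^\sharp$ into its mean, Gaussian and $\chi$ parts. Their contributions to $n\mathbb E[\rho_1(u_1^\sharp-u_2^\sharp)]$ are, respectively,

$$-\Lambda_1m_1\cdot(m_1-m_2),$$

$$\mathrm{tr}\big[(G_1^{-1}-\Lambda_1)(\Gamma_1-B)\big]+n\mathbb E\Big[a_1\big(\sqrt{q_1}-\sqrt{q_1^\sharp}\big)\big(\sqrt{q_1^\sharp}-t\sqrt{q_2^\sharp}\big)\Big],$$

$$-\mathrm{tr}\big[G_1^{-1}(\Gamma_1-B)\big].$$

The terms with $G_1^{-1}$ cancel, and $\mathrm{tr}[\Lambda_1(\Gamma_1-B)]=n\mathbb E[\Lambda_1\chi_1\cdot(\chi_1-\chi_2)]$. Adding the same identity with the indices exchanged gives (15). ∎

Since $\rho_k=\ell'(y,u_k)$, convexity gives $(\rho_1-\rho_2)(u_1-u_2)\ge0$. For two exact solutions with the same penalty we have $u_k^\sharp=u_k$ and $\mathrm{err}=0$. Then (15) forces $m_1=m_2$ and $\chi_1=\chi_2$, and hence $q_1=q_2$.

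### D.2 Adding one sample

In D.2–D.6, fix $s>0$ and use the features $\psi$. The penalty becomes $\frac12\|\theta\|^2$, and (W) holds. This change of variables leaves the functions $m\cdot\varphi$, $q$ and $V$ unchanged.

Let $\theta$ be the minimizer on $n-1$ samples. It satisfies $\|\theta\|^2\le2Kn$. For $\mu<n$, write $\ell''_\mu$ and $\ell'''_\mu$ for derivatives at $(y_\mu,\theta\cdot\psi_\mu)$. Sums over $\mu$ range over $\mu<n$ unless indicated. Put

$$R=\Big(I+\sum_\mu\ell''_\mu\psi_\mu\psi_\mu^\top\Big)^{-1},\qquad\hat V(z)=\psi^\top R\psi,\qquad\bar V(z)=\mathbb E[\hat V(z)\mid z],$$

and $\|v\|_M^2=v^\top Mv$. Since $R\preceq I$ and $R^{-1}\succeq\sum_\mu\ell''_\mu\psi_\mu\psi_\mu^\top$, any numbers $c_\mu$ satisfy

$$\Big\|R\sum_\mu c_\mu\psi_\mu\Big\|^2\le\Big\|\sum_\mu c_\mu\psi_\mu\Big\|_R^2\le\sum_\mu\frac{c_\mu^2}{\ell''_\mu}.\tag{16}$$

Define

$$r=\rho(y_n,\theta\cdot\psi_n,\hat V(z_n)),\qquad D=\theta^+-\theta,\qquad D_0=-rR\psi_n,\qquad D_1=D-D_0 .$$

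We claim that

$$\|D\|_{R^{-1}}\le C,\qquad\mathbb E\sum_\mu(\psi_\mu^\top R\psi_n)^4\le C\delta,\qquad\mathbb E\|D_1\|_{R^{-1}}^2\le C\delta.\tag{17}$$

The middle bound is (W), applied to $\psi_n$. For the others, strong convexity gives $\|D\|\le K\|\psi_n\|\le C$, and clearly $\|D_0\|_{R^{-1}}\le C$.

By the definition of $r$, the gradient of the $n$-sample objective at $\theta+D_0$ is $\sum_\mu e_\mu\psi_\mu$. Here the $e_\mu$ are Taylor remainders, with $|e_\mu|\le C\ell''_\mu(D_0\cdot\psi_\mu)^2$. By (14), the Hessian is at least $cR^{-1}$ on the segment from $\theta+D_0$ to $\theta^+$. So (16) gives

$$\|D_1\|^2_{R^{-1}}\le C\sum_\mu\ell''_\mu(D_0\cdot\psi_\mu)^4 .$$

The right side is at most $C\|D_0\|_{R^{-1}}^2\le C$, and its mean is at most $C\delta$. This proves (17).

We will also use a Taylor estimate. If $f_z$ has uniformly bounded first and second derivatives, then (W) and (17) give

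$$n\,\mathbb E\Big(f_z(\theta^+\!\cdot\psi)-f_z(\theta\cdot\psi)-f_z'(\theta\cdot\psi)\,D_0\cdot\psi\Big)^2\le C\delta.\tag{18}$$

Indeed, the bracket is $O(|D_1\cdot\psi|+(D\cdot\psi)^2)$.

### D.3 Self-averaging

**Lemma D.2.** *Let $f_z$ and its first two derivatives be uniformly bounded, and put $T=n\mathbb E_z[f_z(\theta\cdot\psi)\psi\psi^\top]$. Then $Y_f=T-\mathbb ET$ satisfies $\|Y_f\|\le C$ and $\mathbb E\|Y_f\|_F^2=o(n)$.*

*Proof.* The operator norm bound follows from (W). By (7), it suffices to show $\mathbb E\|T^+-T\|_F^2\to0$. By (18) and (6), we may replace $T^+-T$ by $-rT_0$, where

$$T_0=n\mathbb E_z[f'_z(\theta\cdot\psi)(\psi^\top R\psi_n)\psi\psi^\top].$$

Put $N=R\,(n\Sigma_\psi)\,R$, with $\Sigma_\psi=\mathbb E\psi\psi^\top$, so that $\|N\|\le C$. Expand $\|T_0\|_F^2$ with two independent test samples and average over $z_n$ first. This gives

$$\mathbb E_n\|T_0\|_F^2\le Cn\,\mathbb E_{z,z'}\big[|\psi^\top N\psi'|\,(\psi\cdot\psi')^2\big]\le C\sqrt\delta ,$$

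by Cauchy–Schwarz and (W). ∎

From now on, write

$$\rho_z(\cdot)=\rho(y,\cdot,\bar V(z)),\qquad a(z)=\mathbb E[\rho_z'(\theta\cdot\psi)\mid z],\qquad\bar\theta=\mathbb E\theta,$$

$$A=n\mathbb E[a\psi\psi^\top],\qquad G=(I+A)^{-1},\qquad S=n\mathbb E[\rho_z(\theta\cdot\psi)^2\psi\psi^\top].$$

Lemma D.2 applies to $f_z=\rho_z'$ and to $f_z=\rho_z^2$. It implies the linearization

$$n\mathbb E_z[\rho_z(\theta\cdot\psi)\psi]=n\mathbb E[\rho_z(\theta\cdot\psi)\psi]+A(\theta-\bar\theta)+\Xi,\qquad\mathbb E\|\Xi\|^2=o(n).\tag{19}$$

To see this, note that $\Xi$ is the centred version of the statistic $n\mathbb E_z[\rho_z(\theta\cdot\psi)\psi]-A\theta$. Adding a sample changes that statistic by

$$Y_{\rho'}D_0+Y_{\rho'}D_1+n\mathbb E_z\big[O((D\cdot\psi)^2)\psi\big].$$

By (6), $\mathbb E_n\|Y_{\rho'}D_0\|^2\le C\|Y_{\rho'}\|_F^2/n$, whose mean tends to zero. The other two terms have mean square $O(\delta)$, by (17), (6) and (W). Now (7) gives (19).

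### D.4 The inverse Hessian

**Lemma D.3.** *For deterministic matrices $M$ with $\|M\|\le C$, we have $\mathbb E|\psi^\top(R-G)M\psi|\to0$.*

*Proof.* Let $\ell_\mu''^{+}$ denote second derivatives at $\theta^+$, and put

$$b=\ell_n''^{+},\qquad P=\sum_\mu(\ell_\mu''^{+}-\ell''_\mu)\psi_\mu\psi_\mu^\top,\qquad R^\circ=(R^{-1}+P)^{-1}.$$

By (14), $R^\circ\preceq CR$. Moreover,

$$R^+-R=-\frac{b\,R^\circ\psi_n\psi_n^\top R^\circ}{1+b\,\psi_n^\top R^\circ\psi_n}-RPR+RPR^\circ PR.\tag{20}$$

*Variance.* We first show that

$$n\,\mathbb E\big(\psi^\top(R^+-R)M\psi\big)^2\le C\delta.\tag{21}$$

The first term of (20) satisfies this bound by (W), averaging over $z$. For the other two, put $u_\mu=\psi^\top R\psi_\mu$ and $\tilde u_\mu=\psi_\mu^\top RM\psi$. These do not depend on $z_n$, and they satisfy

$$n\mathbb E_zu_\mu^2\le C,\qquad n\mathbb E_z(u_\mu^4+\tilde u_\mu^4)\le C\delta,\qquad\sum_\mu\ell''_\mu\tilde u_\mu^2\le C .$$

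By (4), we can write

$$\ell_\mu''^{+}-\ell''_\mu=\ell'''_\mu\,D_0\cdot\psi_\mu+f_\mu,\qquad|f_\mu|\le C\ell''_\mu\big(|D_1\cdot\psi_\mu|+(D_0\cdot\psi_\mu)^2\big).$$

By (17), $\mathbb E\sum_\mu f_\mu^2/\ell''_\mu\le C\delta$. The second term of (20) splits into two parts.

- The first part is $r\,\psi_n^\top R\sum_\mu\ell'''_\mu u_\mu\tilde u_\mu\psi_\mu$. By (W) and (16), $n\mathbb E_n$ of its square is at most $C\sum_\mu u_\mu^2\tilde u_\mu^2$, whose mean is $O(\delta)$.
- The second part is $-\sum_\mu f_\mu u_\mu\tilde u_\mu$. Its square is at most $C\sum_\mu f_\mu^2u_\mu^2/\ell''_\mu$, and $n$ times the mean of this is $O(\delta)$.

For the third term of (20), put $p_\mu=\ell''_\mu(D\cdot\psi_\mu)^2$, so that $\sum_\mu p_\mu\le C$. By (16), the square of this term is at most

$$C\|PR\psi\|_R^2\,\|PRM\psi\|_R^2\le C\Big(\sum_\mu p_\mu u_\mu^2\Big)\Big(\sum_\mu p_\mu\tilde u_\mu^2\Big)\le C\sum_\mu p_\mu(u_\mu^4+\tilde u_\mu^4).$$

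Averaging over $z$ completes the proof of (21). By (7), applied conditionally on $z$, we get $\mathbb E\,\mathrm{Var}(\psi^\top RM\psi\mid z)\to0$.

*Consequences.* Taking $M=I$ shows that $\hat V(z_n)-\bar V(z_n)\to0$ in $L^2$. Also, by (16) and (17),

$$\|(R^\circ-R)\psi_n\|^2\le C\sum_\mu p_\mu(\psi_\mu^\top R\psi_n)^2\le C\max_\mu(\psi_\mu^\top R\psi_n)^2\to0\quad\text{in }L^1 .$$

We have $\theta^+\!\cdot\psi_n=\theta\cdot\psi_n-r\hat V(z_n)+D_1\cdot\psi_n$, and $R^+\psi_n=R^\circ\psi_n/(1+b\,\psi_n^\top R^\circ\psi_n)$. So, with errors that are $o(1)$ in $L^2$,

$$\ell'(y_n,\theta^+\!\cdot\psi_n)\approx r\approx\rho_{z_n}(\theta\cdot\psi_n),\qquad b\,R^+\psi_n\approx\rho'_{z_n}(\theta\cdot\psi_n)\,R\psi_n.\tag{22}$$

*Mean.* From $G-R^+=R^+\big(\sum_{\mu\le n}\ell_\mu''^{+}\psi_\mu\psi_\mu^\top-A\big)G$ and exchangeability,

$$\mathbb E[\psi^\top(G-R^+)M\psi\mid z]=n\mathbb E[(b\,\psi^\top R^+\psi_n)(\psi_n^\top GM\psi)\mid z]-\mathbb E[\psi^\top R^+AGM\psi\mid z].$$

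Use (22) in the first term on the right, and use (21) to replace $R^+$ by $R$ elsewhere. The errors are $o(1)$ in $L^1$, because $n\mathbb E_z|(v\cdot\psi)(v'\cdot\psi)|\le C\|v\|\|v'\|$ for any vectors $v,v'$.

What remains on the right is $\mathbb E[\psi^\top RY_{\rho'}GM\psi\mid z]$. It tends to zero in $L^1$ by Lemma D.2 and (6). ∎

### D.5 Gaussian fluctuations

We apply Stein's method, using the optimality condition as the starting identity. Put

$$t=(\theta-\bar\theta)\cdot\psi,\qquad t^+=t+D\cdot\psi,\qquad\bar q(z)=\psi^\top GSG\psi .$$

Let $f_z$ and its first two derivatives be uniformly bounded, and let $c_z=\mathbb E[f_z(t)\mid z]$. Write $\ell_\mu'^{+}=\ell'(y_\mu,\theta^+\!\cdot\psi_\mu)$.

Take the inner product of $\theta^++\sum_{\mu\le n}\ell_\mu'^{+}\psi_\mu=0$ with $(f_z(t^+)-c_z)G\psi$. Exchangeability gives $I_1+I_2+I_3=0$, where

$$I_1=\mathbb E\big[(f_z(t^+)-c_z)\,\psi^\top G\theta^+\big],$$

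$$I_2=\mathbb E\big[(f_z(t)-c_z)\,\psi^\top G\,n\mathbb E_n[\ell_n'^{+}\psi_n]\big],$$

$$I_3=n\mathbb E\big[(f_z(t^+)-f_z(t))\,\ell_n'^{+}\,\psi^\top G\psi_n\big].$$

In $I_1$, removing the superscripts $+$ costs $O(n^{-1/2})$, since $\|D\|\le C$ and $\|\theta\|\le C\sqrt n$.

In $I_2$ we use (22), (6) and (19). A vector that does not depend on $z$ and has mean square norm $o(n)$ contributes $o(1)$ after averaging over $z$. A deterministic vector contributes nothing, because $f_z(t)-c_z$ is centred given $z$. Since $G(I+A)=I$,

$$I_1+I_2=\mathbb E\big[(f_z(t)-c_z)\,\psi^\top G(I+A)(\theta-\bar\theta)\big]+o(1)=\mathbb E[tf_z(t)]+o(1).$$

For $I_3$, use (18) and (22), and then Lemmas D.2 and D.3:

$$I_3=-\mathbb E\big[f_z'(t)\,\psi^\top R(S+Y_{\rho^2})G\psi\big]+o(1)=-\mathbb E[\bar q(z)f_z'(t)]+o(1).$$

Thus $\mathbb E[\bar qf_z'(t)-tf_z(t)]\to0$, uniformly over families $f_z$ with given bounds.

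Now let $g_z$ have uniformly bounded derivatives of orders one to three, and choose

$$f_z(t)=-\int_0^1\mathbb E_Z\,g_z'\big(ut+\sqrt{\bar q(1-u^2)}\,Z\big)\,du .$$

This function obeys the required bounds and solves Stein's equation $\bar qf_z'-tf_z=g_z(t)-\mathbb E_Zg_z(\sqrt{\bar q}Z)$. A $1$-Lipschitz function is uniformly approximated by its mollifications. Hence

$$\mathbb E\big[g_z(\theta\cdot\psi)-g_z(\bar\theta\cdot\psi+\sqrt{\bar q}\,Z)\big]\to0,\tag{23}$$

uniformly over $1$-Lipschitz families $g_z$. Multiplying $g_z$ by a sign that depends on $z$ shows that the conditional expectations given $z$ are also close in $L^1$.

### D.6 Conclusion for $s>0$

Take $(\bar\theta\cdot\psi,\bar q,\bar V)$ as the first triple in Lemma D.1, and an exact solution as the second, with $\Lambda_1=\Lambda_2=I$. Apply (23) to the bounded Lipschitz functions $\rho_z$, $\rho_z'$ and $\rho_z^2$. With (6), this gives

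$$\|G_1-G\|_F^2=o(n),\qquad\|\Gamma_1-GSG\|_F^2=o(n),\qquad\big\|m_1+n\mathbb E[\rho_z(\theta\cdot\psi)\psi]\big\|^2=o(n).$$

The expected optimality condition, (22) and (6) give $\|\bar\theta+n\mathbb E[\rho_z(\theta\cdot\psi)\psi]\|^2=o(n)$. Lemma D.3 gives $\bar V-\psi^\top G\psi\to0$ in $L^1$.

All the functions $q$ and $V$ involved are uniformly bounded. By (6), each component of the first triple is therefore within $o(1)$ of its image in $L^2$. So $u_1-u_1^\sharp\to0$ in $L^2$ and $\mathrm{err}\to0$. Since $(\rho_1-\rho_2)(u_1-u_2)\ge0$, identity (15) yields

$$\tfrac1n\|m_1-m_2\|^2+\mathbb E\|\chi_1-\chi_2\|^2\to0 .$$

Under the coupling, (W) bounds $\mathbb E(h_1^\sharp-h_2^\sharp)^2$ and $\mathbb E(u_1^\sharp-u_2^\sharp)^2$ by a constant times this quantity.

Together with (23) and $\mathbb E(D\cdot\psi)^2\le C/n$, this proves the statement for a test sample. For a training sample, (17) and (22) give

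$$\theta^+\!\cdot\psi_n\approx\theta\cdot\psi_n-\bar V(z_n)\,\rho_{z_n}(\theta\cdot\psi_n).$$

The right side is a $1$-Lipschitz function of $\theta\cdot\psi_n$. So (23) compares it with $u_1$, which is close to $u_2=h-V\rho$.

### D.7 The case $s=0$

We return to the features $\varphi$. Constants now depend on $\lambda$, $K$ and the bounds in (5), but not on $s$ or $n$. We show that both sides of the Result change by a vanishing amount as $s\to0$, uniformly in $n$.

We need one elementary fact. Suppose that $U,U'$ have second moments at most $C$ and that $\mathbb E[(\ell'(y,U)-\ell'(y,U'))(U-U')]\le Cs$. Splitting on the event $|U|,|U'|\le M$, where $\ell''\ge e^{-KM}/K$ by (14), gives

$$\mathbb E|U-U'|\le\inf_{M\ge1}C\big(M^{-1}+e^{KM/2}\sqrt s\big)=:\eta(s),\qquad\eta(s)\to0\text{ as }s\to0.\tag{24}$$

**The equations.** Apply Lemma D.1 to exact solutions for the penalties $\lambda I$ and $\Lambda_s$. Identity (15) becomes

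$$\mathbb E[(\rho_1-\rho_2)(u_1-u_2)]+\tfrac\lambda n\|m_1-m_2\|^2+\lambda\mathbb E\|\chi_1-\chi_2\|^2=s\,\mathbb E[h_2(h_1-h_2)]\le\tfrac s4\mathbb Eh_1^2 .$$

The left side is nonnegative, so $\mathbb Eh_2^2\le\mathbb Eh_1^2\le C$. Since $|u_k-h_k|\le K/\lambda$, (24) gives $\mathbb E|u_1-u_2|\le\eta(s)$. From $h_k=u_k-\varphi\cdot\chi_k$ we get $\mathbb E|h_1-h_2|\le\eta(s)+C\sqrt s$.

**The estimators.** Let $\theta_0$ and $\theta_s$ be the two minimizers on the same $n$ samples, and let $v=\theta_0-\theta_s$. Subtracting their optimality conditions gives

$$\frac1n\sum_{\mu\le n}\big(\ell'(y_\mu,\theta_0\cdot\varphi_\mu)-\ell'(y_\mu,\theta_s\cdot\varphi_\mu)\big)\,v\cdot\varphi_\mu+\frac\lambda n\|v\|^2=s\,\theta_s^\top\Sigma v\le\frac s4\,\theta_0^\top\Sigma\theta_0 .$$

As before, it follows that $\mathbb E(\theta_s\cdot\varphi)^2\le C$ and $\mathbb E\|v\|^2\le Csn$.

Removing one sample moves either minimizer by at most $K/\lambda$. So the training predictions also have bounded second moments, and (24) gives $\mathbb E|v\cdot\varphi_1|\le\eta(s)$.

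To pass to a test point, put

$$U_n=\sup_{\|w\|\le1}\Big\{\mathbb E_z|w\cdot\varphi|-\frac1n\sum_{\mu\le n}|w\cdot\varphi_\mu|\Big\}\ge0 .$$

Symmetrization and the contraction principle [23] give $\mathbb EU_n\le2/\sqrt n$, and Efron–Stein gives $\mathrm{Var}\,U_n\le1/n$. Therefore

$$\mathbb E|v\cdot\varphi(x)|\le\eta(s)+\mathbb E[\|v\|U_n]\le\eta(s)+C\sqrt s .$$

Letting $n\to\infty$ at fixed $s$, by D.6, and then $s\to0$ completes the proof. ∎

## E Derivation of Result 4.1

Take $d=p=n$, a constant $t>0$, and

$$\varphi_j(x)=\min\Big\{1,\ t\sqrt{\log n}\,\big(x_j-\max_{k\ne j}x_k\big)_+\Big\}.$$

At most one coordinate is nonzero. The map is continuous and piecewise linear, with Lipschitz constant at most $t\sqrt{2\log n}$. By symmetry, $\varphi$ is $A$ times the $J$-th basis vector, where $J$ is uniform on $\{1,\dots,n\}$ and $A\in[0,1]$ is independent of $J$.

With probability $(1-1/n)^n$, no training sample has the same index $J$ as the test sample. The prediction is then $0$ and the error is $1$. Hence $\liminf\epsilon_g\ge e^{-1}$.

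The solution of (3) has the form $G=gI$, $m=m_0\mathbf 1$ and $q=cA^2$, where

$$\frac1g=\frac12+\mathbb E\frac{A^2}{1+gA^2},\qquad m_0=g\,\mathbb E\frac A{1+gA^2},\qquad c=g^2\,\mathbb E\frac{A^2\big((1-m_0A)^2+cA^2\big)}{(1+gA^2)^2}.$$

For $A\equiv1$ these give $g=1$, $m_0=\frac12$ and $c=\frac1{12}$, so that $\epsilon_\star=\frac14+\frac1{12}=\frac13$.

In general $g\in[\frac23,2]$, and the coefficient of $c$ on the right side of the last equation is at most $\frac49$. By compactness and the uniqueness of the solution for $A\equiv1$, it follows that $\epsilon_\star\to\frac13$ as $\mathbb P(A<1)\to0$.

The gap between the two largest of $n$ independent standard Gaussians, multiplied by $\sqrt{2\log n}$, converges in law to a standard exponential variable [25]. So $\mathbb P(A<1)\to1-e^{-\sqrt2/t}$. For a large enough constant $t$, this gives $\limsup\epsilon_\star\le0.35$. ∎
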